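# Subexponential Structure Discovery in Bayesian Networks from Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the structure of a Bayesian network on $n$ attributes from complete data, with a constant bound on the number of parents per attribute. The standard algorithms take about $2^n$ time and space. We show that $2^{o(n)}$ time and polynomial space suffice, for arbitrary data and with all parent sets allowed, when the prior is confined to networks of depth $2^{o(\sqrt{\log n})}$. Within these bounds we estimate the posterior probabilities of all edges to any inverse polynomial relative error, and we find a highest-scoring network exactly. With no bound on the depth, we find in $2^{o(n)}$ time a network that attains any fixed fraction $1-\varepsilon$ of the best score gain. The results combine the recent subexponential algorithm for tensor networks with a new sparsification theorem for parent sets. In contrast, computing the marginal likelihood exactly in subexponential time, even at depth four, would yield a subexponential algorithm for the permanent.

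## 1 INTRODUCTION

Data seldom single out one Bayesian network. The Bayesian approach therefore reports, for each potential edge, the posterior probability that it is present (Friedman and Koller, 2003). These numbers can be trusted only if the algorithm that produces them comes with a guarantee.

Such guarantees have been expensive. For $n$ attributes, constant indegree and an order-modular prior, Koivisto (2006) computes all edge probabilities in $O(n2^n)$ time and space, building on Koivisto and Sood (2004). He asks whether the space can be reduced at little cost in time. Later work trades time for space (Koivisto and Parviainen, 2010, Ameli et al., 2026). The product of the two has been brought down to $3.864^n$ for sums over orders (Dallant and Kozma, 2026) and to $3.1819^n$ for optimization (Andoni et al., 2026). For structure-modular priors, Tian and He (2009) need about $3^n$ time, and Koivisto and Röyskö (2020) need $O(2.985^n)$. Even approximating the best score within a factor close to one has taken exponential time (Kundu et al., 2024).

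This paper reduces time and space together. Call the number of nodes on a longest directed path the *depth* of a network. In Sections 2–4 we show that, if the prior is conditioned on depth at most $D$, then all edge probabilities can be estimated to relative error $\delta$ in polynomial space and time

$$\delta^{-2}\,2^{O\left(n\log(D\log n)/\sqrt{\log n}\right)}.$$

Nothing is assumed about how the data were generated, and no candidate parents are selected in advance. The depth condition is mild, since under the usual order-modular priors the depth is $O(\log n)$ with high probability.

Our starting point is the contraction theorem behind the 2026 refutation of the Exponential Time Hypothesis. It is useful when solutions can be described and checked with $o(n\sqrt{\log n})$ bits, whereas a network takes $\Theta(n\log n)$ bits. Chen et al. (2026) and Koana et al. (2026) use sparsification to attack Set Cover, and the latter also Hamiltonicity. In our problem the relevant parent sets of a node depend on its unknown set of predecessors. We show that one short advice string identifies a short list of relevant sets for every node at once. The proof adapts the sunflower argument of Impagliazzo et al. (2001) to constraints that are discovered along the way.

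Section 5 treats the search for a best network, exactly at bounded depth and approximately at unbounded depth. Section 6 explains why the posterior probabilities are estimated rather than computed exactly. We discuss the remaining limitations in Section 7.

## 2 PRELIMINARIES

Let $V=\{1,\ldots,n\}$. A network structure is a directed acyclic graph $G=(G_1,\ldots,G_n)$, where $G_i$ is the parent set of node $i$ and $|G_i|\le k$. Throughout, $k$ is a constant on which hidden constants may depend, $n$ is sufficiently large, and logarithms are to base 2.

Under the usual modularity assumptions each family has a local score

$$\beta_i(G_i)=\rho_i(G_i)\,p(\mathbf x_i\mid \mathbf x_{G_i},G_i)\,f_i(G_i).$$

Here $\rho_i$ comes from the prior, $\mathbf x$ is the data, and $\prod_i f_i(G_i)$ is the indicator of a feature, such as an edge. We use only that the scores are nonnegative rationals with $n^{O(1)}$ bits. We put

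$$w(G):=\prod_{i}\beta_i(G_i),\qquad \alpha_i(U):=\sum_{P\subseteq U}\beta_i(P),$$

where $\beta_i(P)=0$ if $|P|>k$ or $i\in P$.

The depth of node $i$ is $d_i=1+\max_{u\in G_i}d_u$, an empty maximum being 0. Let $\mathcal G_D$ consist of the structures in which all depths are at most $D$. We assume $2\le D\le 2^{\sqrt{\log n}}$. Let $e(G)$ be the number of linear orders consistent with $G$. Up to a constant factor, the joint probability of the data and the feature is

$$Z_{\rm ord}=\sum_{G\in\mathcal G_D}e(G)\,w(G)\qquad\text{or}\qquad Z_{\rm str}=\sum_{G\in\mathcal G_D}w(G).$$

The first sum belongs to the *order-modular* prior with constant order weights ($q_i\equiv1$ in Koivisto, 2006), and the second to the *structure-modular* prior. Both priors are conditioned on $G\in\mathcal G_D$. An edge probability is a ratio of two such sums, and we assume the denominator is positive.

To see what the conditioning removes, take an order-modular prior in which $\rho_i(P)$ depends only on $|P|$. Given the order, the parent sets are independent, and the node in position $j$ has a specified predecessor as a parent with probability at most $k/(j-1)$. Counting paths with $D$ edges bounds the prior probability of depth above $D$ by $n(k\ln n+k)^D/D!$. This is $n^{-\omega(1)}$ already for $D=\lceil\log^2 n\rceil$.

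A *Boolean tensor network* is a bipartite graph with a bit on each edge and, at each vertex, a Boolean function of the incident bits. Its *value* is the number of assignments that satisfy all these functions. We use the following theorem, stated by Koana et al. (2026, Theorem A.1). Their statement gives the value modulo a power of two, which we take larger than the number of assignments.

**Theorem 1 (Boolean tensor contraction)** *Consider a network with $O(s)$ vertices, $O(s)$ edges, maximum degree at most $\lceil s^{9/10}\rceil$, and a description of length $B$. Suppose a fixed deterministic procedure evaluates its vertex functions in $(s+B)^{O(1)}$ time. Then its value can be computed deterministically in $2^{O(s/\sqrt{\log s})}(s+B)^{O(1)}$ time and $(s+B)^{O(1)}$ space.*

We need a version for sparse selections from a large set. Split $V$ into at most $\lceil n^{1/5}\rceil$ *blocks* of at most $\lceil n^{4/5}\rceil$ nodes. Let $\mathcal I$ be a set of *items* with $\log|\mathcal I|\le n^{1/50}$, partitioned into types $\mathcal I_1,\ldots,\mathcal I_J$, where $J\le\log n$. Each item is attached to one or two nodes. Given positive integers $x_1,\ldots,x_J$, a *selection* is a set of items with at most $x_j$ of type $j$ and at most $n^{1/50}$ attached to any one node.

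**Lemma 2** *Let each block have a weight that depends only on the selected items attached to its nodes. Suppose the weights are nonnegative integers of $n^{O(1)}$ bits, computable in time polynomial in $n+|\mathcal I|$. Put*

$$s:=n+\sum_j x_j\log\bigl(e+e|\mathcal I_j|/x_j\bigr).$$

*Then the sum over all selections of the product of the block weights can be computed in $2^{O(s/\sqrt{\log n})}$ time and in space polynomial in $s+|\mathcal I|$.*

*Proof.* Sort the items into classes by their type and by the one or two blocks to which they are attached. Enumerate the number of selected items in each class. This gives $2^{O(n^{2/5}\log^2n)}$ cases. Skip the cases that exceed some $x_j$ or give a block more than $\lceil n^{4/5}\rceil n^{1/50}$ items.

If $x$ items are selected from a class of size $M$, encode them by their rank among the $x$-subsets, using $\lceil\log\binom Mx\rceil$ bits. The product of these binomial coefficients over the classes of type $j$ is at most $\binom{|\mathcal I_j|+x_j}{x_j}$. So there are $O(s)$ bits in total, and only $O(n^{4/5+2/50})$ of them concern any one block.

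Next expand each block weight in binary, and enumerate one digit position per block. This gives $2^{O(n^{1/5}\log n)}$ cases. Form a network with the blocks on one side. On the other side put an equality vertex for each encoding bit, joined to the blocks it concerns. A block accepts if its bits encode valid subsets, the bound per node holds, and the chosen digit of its weight is 1. Apply Theorem 1, multiply by the corresponding power of two, and add up the cases. ∎

## 3 A SUBEXPONENTIAL ALGORITHM FOR EDGE PROBABILITIES

We treat the two priors together. Put $D':=D\lceil\log n\rceil$ and $E:=D'+D-1$. A *configuration* $\omega$ consists of a structure $G\in\mathcal G_D$ and, in the order-modular case only, a vector $t\in\{1,\ldots,E\}^V$ that increases strictly along every edge. Let

$$Y:=\sum_\omega w(G).$$

The *label* $\ell_i$ of node $i$ is $d_i$ in the structure-modular case and $(d_i,t_i)$ in the order-modular case. Let $\Lambda$ be the set of possible labels. Write $\ell<\ell'$ for strict inequality in every coordinate, and put $U_i:=\{u:\ell_u<\ell_i\}$. Then $G_i\subseteq U_i$. Moreover, if we keep $t$ and replace any of the sets $G_i$ by subsets of $U_i$ of size at most $k$, we obtain another configuration. Indeed, the old labels still increase along all edges.

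In the structure-modular case $Y=Z_{\rm str}$. In the order-modular case we correct $Y$ by a random test. Given $\omega$, draw $\xi$ uniformly from $[0,1]^V$ and set $y_i:=(t_i-d_i+\xi_i)/D'$. Accept if $y$ lies in $[0,1]^V$ and increases along the edges of $G$. Only the relative order of the $\xi_i$ matters, so the test is easy to run.

The increasing points of $[0,1]^V$ form the order polytope of $G$, whose volume is $e(G)/n!$ (Stanley, 1986). Almost every point of it arises from exactly one admissible $t$, namely $t_i=\lfloor D'y_i\rfloor+d_i$. Hence the acceptance probabilities, summed over $t$, equal $(D')^ne(G)/n!$. On the other hand, $G$ has at most $E^ne(G)/n!$ admissible vectors $t$, because they index disjoint cubes of side $1/E$ in the polytope. Writing $\phi(\omega)$ for the acceptance probability, we get

$$Y_\phi:=\sum_\omega w(G)\phi(\omega)=\frac{(D')^n}{n!}\,Z_{\rm ord}\ \ge\ e^{-n/\log n}\,Y. \tag{1}$$

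In the structure-modular case we let the test always accept. In both cases it now suffices to estimate $Y_\phi$.

**Few candidate sets.** Suppose first that each node has at most $\Delta=2^{O(\sqrt{\log n})}$ parent sets of nonzero score, which we call its candidates. Call $u$ a *hub* if it occurs in the candidates of more than $k\Delta\log^2n$ nodes. There are at most $n/\log^2n$ hubs, so we can enumerate their labels in $2^{O(n/\log n)}$ time.

We apply Lemma 2 with two types of items:

- A *state* $(i,\ell,P)$ is attached to $i$. It gives $i$ a label and a candidate.
- A *message* $(u,\ell,i)$ is attached to $u$ and $i$. It exists when $u$ is not a hub and occurs in a candidate of $i$.

Each node must have exactly one state, which for a hub must carry the enumerated label. It must receive exactly one message from each parent that is not a hub, and no other messages. The messages it sends must carry its own label. Finally, its label must exceed those of its parents and satisfy the recurrence for $d_i$. A block has weight zero if one of its nodes breaks these rules. Otherwise its weight is the product of its nodes' scores, with denominators cleared.

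The valid selections correspond bijectively to the configurations built from candidates. Each has $n$ states and at most $kn$ messages, with $n^{o(1)}$ items per node, so $s=O(n\log(\Delta|\Lambda|))$. We thus obtain $Y$ exactly, in polynomial space and time

$$2^{O\left(n\log(\Delta|\Lambda|)/\sqrt{\log n}\right)}. \tag{2}$$

By fixing the states one node at a time, we can also draw a configuration with probability $w(G)/Y$ within the same bounds.

**Choosing the candidates.** In general a node has up to $M:=(n+1)^k$ parent sets. We will sample its candidates from a distribution that roughly dominates $\beta_i(P)/\alpha_i(U_i)$. The difficulty is that $U_i$ is unknown.

Section 4 supplies the following tool (Theorem 5). Suppose we are given polynomially many ordered lists of sets of size at most $k$, and an integer $2\le\lambda\le n$. Then each *advice string* of length $O(n\log n/\lambda)$ determines a *shortlist* of at most $L=\lambda^{O(1)}$ members of every list. For every $S\subseteq V$ there is a string $z(S)$ under which each shortlist includes the first member of its list that is contained in $S$. The shortlists and the string $z(S)$ can be computed in polynomial time.

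We may assume that every node has a set of positive score, since otherwise $Y=0$. For each node $i$ we make $40Mn$ independent lists of these sets. Each list is drawn by sampling without replacement, with probabilities proportional to $\beta_i$.

Fix $S$ and a set $P\subseteq S$ of positive score. In one list, $P$ is the first member contained in $S$ with probability $r=\beta_i(P)/\alpha_i(S)$. If $r\ge1/M$, then by the Chernoff bound this happens in at least a fraction $r/2$ of the lists, except with probability $e^{-5n}$. By the union bound, with probability at least $1-4^{-n}$ it holds for all $i$, $S$ and $P$ at once. From now on we fix such lists.

Take $\lambda:=|\Lambda|\lceil\log n\rceil^2$. Let $z=(z_\ell)_{\ell\in\Lambda}$ consist of one advice string per label; there are $2^{O(n/\log n)}$ such tuples. Each configuration $\omega$ has its own tuple $z(\omega)$, formed by the strings $z(\{u:\ell_u<\ell\})$.

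For each $z$ and $i$ we define a distribution $\pi_i^z$ as follows. With probability $1/2$, choose uniformly a set of positive score. Otherwise choose uniformly a label $\ell$, one of the lists of $i$, and a member of its shortlist under $z_\ell$. If that shortlist is empty, use the first rule instead. Put $K:=4|\Lambda|L$. Whenever $z=z(\omega)$ and $w(G)>0$, we have

$$\pi_i^z(G_i)\ \ge\ \frac{\beta_i(G_i)}{K\,\alpha_i(U_i)}\qquad\text{for all } i. \tag{3}$$

The second rule gives (3) when $\beta_i(G_i)/\alpha_i(U_i)\ge1/M$, and the first rule gives it otherwise.

**The estimator.** Put $\Delta:=K\lceil\log n\rceil$. One trial of the algorithm runs as follows. As in the method of Karp et al. (1989), it credits each configuration to just one tuple.

1. For every tuple $z$, independently:

   (a) For each $i$, draw $\Delta$ independent sets from $\pi_i^z$. If $P$ is drawn $c\ge 1$ times, put $\hat\beta_i(P):=c\,\beta_i(P)/(\Delta\pi_i^z(P))$. All other scores $\hat\beta_i(P)$ are zero.

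   (b) Compute $\hat Y_z:=\sum_\omega\hat w(G)$, where $\hat w(G)=\prod_i\hat\beta_i(G_i)$. If $\hat Y_z>0$, draw $\omega$ with probability $\hat w(G)/\hat Y_z$.

   (c) Put $X_z:=\hat Y_z$ if $z(\omega)=z$ and the test accepts $\omega$. In all other cases put $X_z:=0$.

2. Output $X:=\sum_zX_z$.

The scores $\hat\beta_i$ are unbiased and independent across nodes. Hence $\mathrm E X=Y_\phi$.

To bound the variance, note that sets $P$ and $P'$ of positive score satisfy

$$\mathrm E\bigl[\hat\beta_i(P)\hat\beta_i(P')\bigr]\le\beta_i(P)\beta_i(P')\Bigl(1+\frac{[P=P']}{\Delta\pi_i^z(P)}\Bigr).$$

We multiply over the nodes and expand the product. With all sums restricted to configurations of positive weight, this gives

$$\begin{aligned}\mathrm E X_z^2&\le\sum_{\omega'}\ \sum_{\omega:\,z(\omega)=z}\mathrm E\bigl[\hat w(G')\hat w(G)\bigr]\\ &\le\sum_{\omega'}w(G')\sum_{A\subseteq V}\ \sum_{\substack{\omega:\,z(\omega)=z\\ G_A=G'_A}}w(G)\prod_{i\in A}\frac1{\Delta\pi_i^z(G_i)}.\end{aligned}$$

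By (3), the innermost sum is at most

$$\Bigl(\frac K\Delta\Bigr)^{|A|}\sum_{\omega:\,G_A=G'_A}\ \prod_{i\notin A}\beta_i(G_i)\prod_{i\in A}\alpha_i(U_i).$$

Expand the factors $\alpha_i(U_i)$. Each resulting term is the weight of a configuration obtained from $\omega$ by replacing the parent sets of the nodes in $A$. No configuration arises twice, because restoring the fixed sets $G'_A$ recovers $\omega$. So the last sum is at most $Y$, and

$$\mathrm EX_z^2\le(1+K/\Delta)^nY^2\le e^{n/\log n}\,Y^2.$$

Summing over $z$ and using (1), we find $\operatorname{Var}X\le2^{O(n/\log n)}Y_\phi^2$.

Now take the median of $O(n)$ averages, each over $\delta^{-2}2^{O(n/\log n)}$ trials. By Chebyshev's and Chernoff's inequalities, its relative error is at most $\delta/4$ with probability at least $1-4^{-n}$. The trials and tuples are handled one at a time, and $O(n)$ significant bits suffice for the averages when $\delta\ge2^{-n}$. In (2) we have $\log(\Delta|\Lambda|)=O(\log(D\log n))$. Running the algorithm for the trivial feature and for each edge gives our main result.

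**Theorem 3 (Main)** *Let $2\le D\le2^{\sqrt{\log n}}$ and $2^{-n}\le\delta<1$. Consider arbitrary local scores and either of the two priors, conditioned on depth at most $D$. With probability at least $1-2^{-n}$, the posterior probabilities of all $n(n-1)$ edges can be computed within a factor $1\pm\delta$ in polynomial space and time*

$$\delta^{-2}\,2^{O\left(n\log(D\log n)/\sqrt{\log n}\right)}.$$

*The time is $2^{o(n)}$ whenever $D=2^{o(\sqrt{\log n})}$ and $\delta=2^{-o(n)}$.*

## 4 SHORTLISTS FROM SHORT ADVICE

It remains to construct the shortlists. The construction does not involve Bayesian networks. A *list* is a sequence of distinct subsets of $V$, each of size at most $k$. We are given $n^{O(1)}$ lists and an integer $2\le\lambda\le n$. An encoder knows a set $S\subseteq V$, and a decoder sees only the advice.

Put $b_1:=1$, and for $j=2,\ldots,k$ put

$$\theta_j:=\lambda b_{j-1},\qquad m_j:=j!\,\theta_j^{\,j},\qquad b_j:=3m_jb_{j-1}.$$

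Finally, put $\theta:=\lambda b_k$ and $L:=2(2k\theta)^k$. All these numbers are $\lambda^{O(1)}$.

The shortlists will be small because of a weak form of the skew set-pair inequality (Frankl, 1982).

**Lemma 4** *In any list, at most $L$ members $P$ admit a set $B_P$ of at most $k\theta$ nodes that is disjoint from $P$ and meets every earlier member.*

*Proof.* Let a random set $R$ contain each node independently with probability $p=1/(2k\theta)$. The event that $P\subseteq R$ and $B_P\cap R=\emptyset$ has probability at least $p^k/2=1/L$. It makes $P$ the first member contained in $R$, so these events are disjoint. ∎

The encoder and the decoder maintain a family $\mathcal H$ of nonempty sets of size at most $k$, initially empty. No member of $\mathcal H$ is contained in $S$, and no member contains another. A set is *live* if it contains no member of $\mathcal H$. In particular, all subsets of $S$ are live. To *insert* a live set, we add it to $\mathcal H$ and delete its proper supersets. A set that has ceased to be live never becomes live again.

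Consider a live member $P$ of a list. Form the differences $Q-P$ for all earlier live members $Q$, and greedily pick a maximal family of pairwise disjoint differences. We say that $P$ is *shortlisted* if no difference is empty and fewer than $\theta$ are picked. In that case their union serves as $B_P$ in the list of live members. By Lemma 4, every shortlist has at most $L$ members.

The encoder performs the following steps for as long as one of them applies, giving priority to the first.

1. *Cleaning step.* Suppose some node lies in at least $m_j$ members of $\mathcal H$ of size $j$, where $2\le j\le k$. Take the least such $j$. By the sunflower lemma (Erdős and Rado, 1960), some $\theta_j$ of these members consist of a common core and pairwise disjoint petals. The usual greedy proof finds them deterministically in polynomial time. If the core is not contained in $S$, insert the core. Otherwise insert all the petals.

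2. *List step.* Suppose that, in some list, the first member $P$ contained in $S$ is not shortlisted. Insert the first $\theta$ differences picked for $P$.

Both steps insert only nonempty, pairwise disjoint, live sets that are not contained in $S$. In a cleaning step the core contains the common node. The core and the petals are therefore nonempty proper subsets of members of $\mathcal H$, so they are live. If $S$ contains the core, it cannot contain a petal. In a list step we have $P\subseteq S$ and $Q\not\subseteq S$ for all earlier $Q$, so no difference is contained in $S$. In particular none is empty, and hence at least $\theta$ were picked. They are live because they are subsets of live sets.

We claim that, for $j\ge2$, no node ever lies in more than $m_j$ members of size $j$. Sets of size $j$ are inserted only by list steps and by cleaning steps for larger sizes. At those moments every node lies in fewer than $m_j$ such members. The inserted sets are disjoint, so each count grows by at most one.

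Let $a_j$ be the total number of insertions of size at most $j$. Singletons are never deleted, so $a_1\le n$. For $j\ge2$, at most $m_jn$ members of size $j$ are present at any time, and each insertion of a smaller set deletes at most $m_j$ of them. By induction,

$$a_j\le a_{j-1}+m_j(n+a_{j-1})\le b_jn.$$

So the process stops within $b_kn$ steps. At that point the first member contained in $S$ is shortlisted in every list that has one.

Call a step *paid* unless it inserts a core. A paid cleaning step for size $j$ inserts $\theta_j$ smaller sets, so there are at most $a_{j-1}/\theta_j\le n/\lambda$ such steps. Likewise there are at most $a_k/\theta\le n/\lambda$ list steps.

The advice $z(S)$ gives the serial number of each paid step. For a list step it also names the list and the set $P$. This takes $O(\log n)$ bits per paid step, and it lets the decoder replay the whole process. On an arbitrary string, the decoder stops at the first instruction it cannot carry out and returns the current shortlists. We have proved the following.

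**Theorem 5 (Shortlists)** *Given $n^{O(1)}$ lists and an integer $2\le\lambda\le n$, a polynomial-time decoder maps each string of $O(n\log n/\lambda)$ bits to a shortlist of $\lambda^{O(1)}$ members of every list. For every $S\subseteq V$, one can compute in polynomial time a string under which each shortlist includes the first member of its list contained in $S$, if there is one.*

The counting argument also holds if $S$ shrinks between steps, since a set not contained in $S$ then keeps that property. We use this in Section 5.2.

## 5 FINDING A BEST NETWORK

We now maximize an additive score $\sum_i\gamma_i(G_i)$. The $\gamma_i(P)$ are integers of at most $\sqrt n$ bits, for example fixed-point values of $\log\beta_i(P)$.

Lemma 2 also serves for maximization. We enumerate the total score of each block, which gives $2^{O(n^{7/10})}$ cases, and test whether some valid selection has these totals. We then recover the states of a best selection one node at a time.

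### 5.1 BOUNDED DEPTH

The problem is NP-hard even for $k=1$ and $D=2$. If a node scores 1 for having a neighbor in a given graph as its parent, then the optimum is $n$ minus the size of a smallest dominating set.

Let each node list its parent sets by decreasing score. Take an optimal $G\in\mathcal G_D$, and replace each $G_i$ by the first member of its list contained in $\{u:d_u<d_i\}$. The result is still an optimal member of $\mathcal G_D$.

Apply Theorem 5 with $\lambda=D\lceil\log n\rceil^2$, using one advice string per depth. For one of the $2^{O(n/\log n)}$ tuples, each new $G_i$ is among the at most $DL$ sets shortlisted for $i$. For every tuple we maximize over the shortlisted sets, using the states and messages of Section 3.

**Theorem 6** *For $2\le D\le2^{\sqrt{\log n}}$, a highest-scoring structure of depth at most $D$ can be found deterministically in polynomial space and $2^{O(n\log(D\log n)/\sqrt{\log n})}$ time.*

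### 5.2 UNBOUNDED DEPTH

Normalize the scores so that $\gamma_i(\emptyset)=0$, and discard the parent sets of negative score. We call the resulting scores *gains*. Let $\mathrm{OPT}$ be the largest total gain of any structure, and assume it is positive. Fix $\varepsilon>0$, on which hidden constants may now depend, and put $h:=\lceil\log n\rceil^2$.

Guess a power of two $\Gamma$ with $\Gamma\le\mathrm{OPT}<2\Gamma$. Measure gains in units of $\varepsilon\Gamma/n$, round them down to integers, and keep only their $\lceil\log(1/\varepsilon)\rceil+1$ leading bits. This loses at most $2\varepsilon\,\mathrm{OPT}$. The rounded gains take $O(\log n)$ values, and their optimum is $O(n)$. If we come within $n$ units of that optimum, we have achieved at least $(1-3\varepsilon)\mathrm{OPT}$.

**Candidates.** Let each node list its parent sets by decreasing rounded gain, breaking ties uniformly and independently. Fix, independently of the tie-breaking, an order consistent with an optimal structure. Let $U_i$ be the predecessors of $i$, and let $G_i$ be the first member of list $i$ contained in $U_i$. Then $G$ is optimal.

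Run the process of Section 4 with $\lambda=h$, visiting the nodes from last to first. At node $i$ set $S:=U_i$. If $G_i$ is not shortlisted in list $i$, perform one list step for it, followed by all applicable cleaning steps. The advice has $O(n/\log n)$ bits, and it names $G_i$ whenever a list step was made for $i$.

From the advice the decoder recovers the families $\mathcal H_0=\emptyset,\mathcal H_1,\ldots$ reached after the successive rounds of cleaning. Put $\Delta:=Lh^2$. As candidates for $i$ it takes the first $\Delta$ distinct sets shortlisted in list $i$ along this sequence.

The families up to the visit to $i$ do not depend on list $i$, so we condition on them. Within one gain value, rank the sets by how long they stay live in these families, longest first, with ties broken in a fixed way. If $P$ is ever shortlisted, then some $B_P$ meets all sets that precede $P$ both in the list and in this ranking.

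Now condition on which sets occupy the first $j$ list positions of this gain value. By Lemma 4, at most $L$ of them have a set $B_P$ meeting all their higher-ranked companions. The set in position $j$ is uniform among the $j$ sets, so it is ever shortlisted with probability at most $L/j$.

Summing over positions and gain values, the expected number of sets shortlisted by the time $i$ is visited is $O(Lh)$. By Markov's inequality, applied twice, with probability at least $3/4$ this number exceeds $\Delta$ for only $O(n/h)$ nodes. We add their sets $G_i$ to the advice. Counting the sets named in the advice, every node now has at most $\Delta+1=(\log n)^{O(1)}$ candidates, and $G_i$ is one of them.

**A short description of an order.** Let $H$ be the undirected graph joining each node to the members of its candidates. Let $y_i$ be the position of $i$ in the fixed order, and give each edge $(u,i)$ of $G$ the length $y_i-y_u$. Ignoring directions, let $F$ be a minimum spanning forest of $G$, with ties broken in a fixed way.

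Choose a set $X$ of $O(n/h)$ *anchors* such that:

- every other node has degree at most $\Delta h$ in $H$;
- every other node has gain at most $h$ in $G$;
- every component of $F-X$ has at most $h$ nodes.

The first two requirements are met by counting, and the third by repeatedly cutting off a minimal subtree with more than $h$ nodes. The advice also gives the anchors, their positions and their parent sets. Its length remains $O(n/\log n)$.

Contract $X$ to one vertex. The minimum spanning forest $F'$ of the contracted graph is contained in $F$. Thus the components of $F'-X$, which we call *pieces*, have at most $h$ nodes. Root each tree of $F'$ at $X$ if possible, and arbitrarily otherwise.

Give each non-anchor $i$ that is not a root a *pointer* to the next node $v$ toward the root. Give it also an integer *offset* that approximates $y_i-y_v$ with relative error at most $1/(4h)$. Define the *time* of an anchor as its position, that of any other root as 0, and that of $i$ as the time of $v$ plus the offset.

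These times increase along every edge of $G$. Indeed, the ends of an edge are joined in $F'$ by a path of at most $2h$ edges, none longer than the edge itself. The rounding errors along this path add up to at most half the length of the edge. We shift all times by $2n^2$ and write them as binary strings of a common length $O(\log n)$.

A *tag* for a non-anchor $i$ consists of a candidate of gain at most $h$, a pointer to a neighbor in $H$ (or none), and an offset of absolute value at most $n$. For each non-anchor parent $u$ it also has an index $j_{ui}$, meant to be the first bit at which the times of $u$ and $i$ differ. With offsets in floating point, a tag takes $O(\log\log n)$ bits. Hence there are at most $2^N$ taggings, where $N=O(n\log\log n)$.

Put $c:=\lceil(N+2)/n\rceil$. For each pair $(u,i)$, draw in advance a sequence of $ch$ independent random bit vectors. We *accept* a tagging if all times are defined, all edges that touch an anchor go forward in time, and every other edge $(u,i)$ passes two tests:

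1. Bit $j_{ui}$ is 0 in the time of $u$ and 1 in the time of $i$.
2. The two prefixes before that bit have equal inner products, modulo 2, with the corresponding prefixes of the first $c\gamma$ vectors for $(u,i)$. Here $\gamma$ is the gain in the tag of $i$.

The tagging constructed from $G$ is always accepted. An edge that does not go forward but passes the first test has different prefixes, so it passes the second test with probability $2^{-c\gamma}$. If the heads of the non-forward edges have total gain above $n$, the tagging is therefore accepted with probability at most $2^{-N-2}$.

By the union bound, with probability at least $3/4$ no such tagging is accepted. We can then make any accepted tagging acyclic, at a loss of at most $n$, by emptying the parent sets of those heads.

**Finding the best accepted tagging.** Edges between anchors are checked directly. Every other acceptance condition at node $i$ follows from *reports* of $O(\log\log n)$ bits each. One kind of report says that the time of $i$ is defined and that its edges to and from anchors go forward. The other kind gives one bit or one inner product, at one end of a specified edge into $i$. A report can be verified from the tag of $i$ and the tags along one pointer path.

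We gather these tags with Lemma 2. A *step* consists of a non-anchor node, a tag for it, and possibly a report for it. A *walk* is a sequence of $2^j$ steps whose consecutive nodes are equal or adjacent in $H-X$. We allow $0\le j\le J$, for a suitable $J=O(\log\log n)$.

The items are the pairs (node, tag), each attached to its node, and the walks, with one type per length. A one-step walk is attached to its node. A longer walk is attached to the first nodes of its two halves. We impose four rules, each of which can be checked at single nodes:

1. Each non-anchor has exactly one tag, and all selected one-step walks at that node carry this tag.
2. Both halves of a selected walk of length at least two are selected.
3. Each selected walk either is a half of a selected walk or contains tags that verify all its reports.
4. The reports in the selected one-step walks at a node establish its acceptance conditions.

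By rule 3, every report used in rule 4 is verified inside some selected walk. By rules 1 and 2, that walk carries the actual tags. So every valid selection gives an accepted tagging.

Conversely, consider the tagging constructed from $G$. For each piece, take a walk around its tree, with a detour to each non-anchor child of each of its nodes. Pause as needed to carry all reports that concern the times in this piece. Pad the walk to a power of two, and select it together with its halves, quarters, and so on. This selection obeys the rules.

The walks have length $(\log n)^{O(1)}$, and each node is visited from at most $k+1$ pieces. Hence each node has $(\log n)^{O(1)}$ selected items. Since the total gain is $O(n)$, the total length of the pieces' walks is $O(cn)=O(n\log\log n)$. We therefore select $O(2^{-j}n\log\log n)$ of the $n(\log n)^{O(2^j)}$ possible walks of length $2^j$. Summing over $j$ gives $s=O(n(\log\log n)^3)$ in Lemma 2. The number of items is quasi-polynomial.

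We run this maximization for every guess $\Gamma$ and every well-formed advice string, repair each result, and keep the best structure. A run succeeds with probability at least $1/2$, and we repeat it $n$ times.

**Theorem 7** *For every fixed $\varepsilon>0$, with probability at least $1-2^{-n}$, a structure of total gain at least $(1-\varepsilon)\mathrm{OPT}$ can be found in quasi-polynomial space and $2^{O(n(\log\log n)^3/\sqrt{\log n})}$ time. Here $\mathrm{OPT}$ ranges over structures of every depth.*

## 6 THE COST OF EXACT SUMMATION

Theorem 6 is exact, whereas Theorem 3 is not. We now show what an exact version would imply.

Let $k\ge2$, and let $A$ be an $N\times N$ integer matrix. Create one node per column, two nodes $a$ and $b$, and $r=\lceil N/(k-1)\rceil$ row nodes. Divide the rows among the row nodes, at most $k-1$ to each. For a row node with row set $R$ and a set $S$ of columns, expand

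$$\prod_{i\in R}\sum_{j\in S}A_{ij}=\sum_{Q\subseteq S,\ |Q|\le k-1}c_Q,$$

where the coefficients $c_Q$ do not depend on $S$. Let $y$ be a variable, and allow negative scores for the moment. The nonzero scores are as follows.

- Node $a$ has $\beta(\emptyset)=1$, and node $b$ has $\beta(\{a\})=1$.
- A column node has $\beta(\emptyset)=y$, $\beta(\{a\})=-y$ and $\beta(\{b\})=1$.
- A row node has $\beta(Q\cup\{a\})=c_Q$ and $\beta(Q\cup\{b\})=-c_Q$.

Every structure of nonzero weight has depth at most four. So for $D\ge4$, the sum $Z_{\rm ord}$ equals the sum over all orders of $\prod_i\alpha_i(U_i)$, where $U_i$ is the set of predecessors of $i$. An order contributes only if $a$ precedes $b$ and the nodes between them are exactly the row nodes. Grouping the orders by the set $S$ of columns before $a$, we obtain

$$Z_{\rm ord}=r!\sum_S y^{|S|}\,|S|!\,(N-|S|)!\,\prod_{i=1}^N\sum_{j\in S}A_{ij}.$$

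The coefficients of the powers of $y$ determine the permanent through the formula of Ryser (1963),

$$\operatorname{per}A=\sum_S(-1)^{N-|S|}\prod_{i=1}^N\sum_{j\in S}A_{ij}.$$

To remove the signs, replace each negative score $-x$ by $vx$, with a second variable $v$. Then $Z_{\rm ord}$ is a polynomial of degree $O(N)$ in $y$ and $v$. We interpolate it from its values at nonnegative integers and set $v=-1$.

**Proposition 8** *Let $k\ge2$ and $D\ge4$. Suppose $Z_{\rm ord}$ can be computed exactly, for arbitrary nonnegative local scores, in $2^{\kappa n}n^{O(1)}$ time. Then the permanent of an $N\times N$ matrix with $N^{O(1)}$-bit integer entries can be computed in $2^{\kappa Nk/(k-1)}N^{O(1)}$ time.*

Thus any $\kappa<1-1/k$ would improve exponentially on Ryser's formula, and we know of no such improvement.

## 7 CONCLUDING REMARKS

We have shown that Bayesian structure discovery needs neither exponential time nor exponential space when the prior is confined to networks of moderate depth. The guarantees hold for every data set and cover all parent sets up to the indegree bound. The main new ingredient is Theorem 5, by which the parent sets that matter can be narrowed down at the cost of $O(n/\log n)$ guessed bits.

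The results have three limitations. First, they are asymptotic. The saving in the exponent grows slowly and the hidden constants grow quickly with $k$, so the algorithms are not practical as they stand. Second, the posterior probabilities have a small relative error and are computed by a randomized algorithm. Proposition 8 suggests that the error will be hard to remove. Third, at unbounded depth we only approximate the best score, which does not determine the edge probabilities.

The main open question concerns this third limitation. In a deep network, the relevant parent sets of a node can change polynomially many times along the order, and our encoding then becomes too long for Theorem 1. Can the edge probabilities be estimated in subexponential time with no bound on the depth?
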